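# Risk Criteria with Finite-Memory Optimal Policies in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax criterion, like the expected value, always has a stationary optimal policy. We ask which other criteria of the discounted return become available when the agent is given a finite memory. We consider finite Markov decision processes with real costs, any fixed discount factor in $(0,1)$, and exact optimality among all randomized policies. A criterion is a monotone function of the law of the return that is continuous under uniform perturbations.

Among the criteria that bound the return with confidence $1-\alpha$, the smallest one that always has finite-memory optimal policies is the Chernoff bound, also called entropic value-at-risk. The smallest one that always has stationary optimal policies is the minimax criterion. More generally, a risk-averse or weakly continuous criterion with finite-memory optimal policies must be a monotone function of the exponential certainty equivalents. Expected disutility has such policies exactly when the marginal disutility is a mixture of exponentials whose exponents have one sign.

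## 1 INTRODUCTION

A *Markov decision process* (MDP) has a finite set of states, a start state, and a finite nonempty set of actions in each state. When the agent performs action $a$ in state $i$, a successor state $j$ and an immediate cost $r$ are drawn from a finitely supported distribution that depends only on $(i,a)$. Costs are real numbers of either sign. A discount factor $\gamma\in(0,1)$ is fixed for the whole paper. The *return* is $R=\sum_{t\ge0}\gamma^t r_t$.

A *policy* may randomize and may use the entire history, including past costs. Three classes of policies will concern us.

- A *finite-memory* policy has finitely many memory states. It draws its action from a distribution determined by the current state and memory state. It draws its next memory state from a distribution determined by the old one and the transition just observed.
- A *stationary* policy has a single memory state.
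- An *ultimately stationary* policy follows one deterministic stationary policy from some fixed time on. Only finitely many histories precede that time, so it has finite memory.

Heger (1994) objected that the expected return is justified by many repetitions of a decision, whereas an agent may face that decision only once. Among the alternatives he listed expected utility and the $\alpha$-value, the least bound that the return respects with probability at least $1-\alpha$. He developed only the case $\alpha=0$, the minimax criterion. There a stationary policy is optimal, which makes a learning algorithm with one table of values possible. He left the design of algorithms for other criteria as future work.

This raises a question that comes before the choice of any algorithm: for which criteria can an optimal policy be stored in a finite controller at all? We answer it exactly for expected utility, and up to pointwise limits for risk-averse, translation-equivariant criteria. We also find the best substitute for the $\alpha$-value. Section 3 states the results, and sections 4 to 6 prove them.

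## 2 DECISION CRITERIA

A *law* is a compactly supported probability measure on $\mathbb R$. We write $\xi+c$ for the law $\xi$ shifted by $c$, and $\delta_x$ for the point mass at $x$. We write $\eta\preceq\xi$ if $\mathrm E_\eta u\le \mathrm E_\xi u$ for all nondecreasing $u$.

A *criterion* is a real function $\rho$ on laws, to be minimized, with two properties:

1. If $\eta\preceq\xi$, then $\rho(\eta)\le\rho(\xi)$.
2. If the quantile functions of $\xi_n$ converge uniformly to that of $\xi$, then $\rho(\xi_n)\to\rho(\xi)$.

The second property follows from the first when $\rho$ is *translation-equivariant*, meaning $\rho(\xi+c)=\rho(\xi)+c$. In that case a restriction to nonnegative costs changes nothing.

A criterion is *risk-averse* if $\rho(\eta)\le\rho(\xi)$ whenever $\mathrm E_\eta u\le\mathrm E_\xi u$ for all nondecreasing convex $u$. This covers all law-invariant convex risk measures (Föllmer & Schied, 2016). It is *weakly continuous* if it is continuous under weak convergence of laws supported in a common bounded interval.

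We use the following criteria, where $X$ has law $\xi$.

- The *expected disutility* $\mathrm E\,u(X)$, for continuous nondecreasing $u$.
- The *$\alpha$-value* $\hat m_\alpha(\xi)=\sup\{r: P(X>r)>\alpha\}$. The *minimax criterion* $\hat m_0(\xi)=\max\xi$ is the largest point of the support.
- The *entropic values*, or exponential certainty equivalents,
$$e_\lambda(\xi)=\lambda^{-1}\ln \mathrm E\,e^{\lambda X},\qquad e_0(\xi)=\mathrm EX.$$
They are continuous and nondecreasing in $\lambda$, and tend to the ends of the support as $\lambda\to\pm\infty$.
- For $0<\alpha<1$, the *entropic value-at-risk* (Ahmadi-Javid, 2012),
$$\mathrm{EVaR}_\alpha(\xi)=\inf_{\lambda>0}\Big[e_\lambda(\xi)+\frac{\ln(1/\alpha)}{\lambda}\Big].$$
Chernoff's inequality and the limit $\lambda\to\infty$ give $\hat m_\alpha\le\mathrm{EVaR}_\alpha\le\hat m_0$.

We call $\rho$ an *$\alpha$-guarantee* if $\rho\ge\hat m_\alpha$. Equivalently, the return exceeds the reported number with probability at most $\alpha$.

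A criterion *admits finite memory* if in every MDP some finite-memory policy attains its infimum over all policies. The policy and its memory size may depend on the MDP and on the start state. *Admitting stationary* or *ultimately stationary policies* is defined in the same way.

## 3 THE PRICE OF FINITE MEMORY

### 3.1 MAIN RESULTS

**Theorem 1** *Let $0<\alpha<1$.*

*(a) $\mathrm{EVaR}_\alpha$ admits ultimately stationary policies. Every $\alpha$-guarantee $\rho$ that admits finite memory satisfies $\rho\ge\mathrm{EVaR}_\alpha$.*

*(b) The minimax criterion admits stationary policies. Every $\alpha$-guarantee $\rho$ that admits stationary policies satisfies $\rho\ge\hat m_0$.*

For $\Lambda\subseteq\mathbb R$, call $\rho$ *$\Lambda$-monotone* if $\rho(\eta)\le\rho(\xi)$ whenever $e_\lambda(\eta)\le e_\lambda(\xi)$ for all $\lambda\in\Lambda$.

**Theorem 2** *Let $\rho$ be a criterion.*

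*(a) If $\rho$ is risk-averse and admits finite memory, it is $[0,\infty)$-monotone.*

*(b) If $\rho$ is weakly continuous and admits finite memory, it is $\mathbb R$-monotone.*

*(c) If $\rho$ is $[0,\bar\lambda]$-monotone for some finite $\bar\lambda\ge0$, it admits ultimately stationary policies.*

*(d) A translation-equivariant $\rho$ is a pointwise limit of risk-averse criteria admitting finite memory if and only if it is $[0,\infty)$-monotone.*

**Theorem 3** *For a nondecreasing $u:\mathbb R\to\mathbb R$, not assumed continuous, the following are equivalent.*

*(i) In every MDP, a finite-memory policy minimizes $\mathrm E\,u(R)$.*

*(ii) In every MDP, a deterministic ultimately stationary policy minimizes $\mathrm E\,u(R)$.*

*(iii) The function $u$ is smooth, and $u'(x)=\int e^{\lambda x}\,m(d\lambda)$ for a nonnegative measure $m$ carried by $[0,\infty)$ or by $(-\infty,0]$.*

The first assertion of theorem 1(b) is Heger's theorem 3. The second shows that his passage from the $\alpha$-value to the worst case could not have been avoided. If stationary policies are to be optimal, a guarantee at any confidence level must already hold with certainty.

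### 3.2 EXAMPLES

Let the cost be $1$ with probability $p<\alpha$ and $0$ otherwise. The $\alpha$-value is $0$. The conditional value-at-risk, which is the mean of the worst $\alpha$-fraction of outcomes, is $p/\alpha$. Since $e_\lambda\ge\max\{0,\,1-\ln(1/p)/\lambda\}$, we have $\mathrm{EVaR}_\alpha\ge\ln(1/\alpha)/\ln(1/p)$, which is larger than both for small $p$. By theorem 1, neither the $\alpha$-value, nor the conditional value-at-risk, nor any criterion between them admits finite memory.

By theorem 3, the disutilities $x+e^x$ and $\exp(e^x)$ admit finite memory. The analytic, strictly increasing and strictly convex disutility $\ln(1+e^x)$ does not, because its third derivative changes sign.

Finally, suppose that for some $n$ the sum of $n$ independent draws from $\eta$ is stochastically smaller than the corresponding sum from $\xi$. Entropic values add over independent sums, so $e_\lambda(\eta)\le e_\lambda(\xi)$ for all $\lambda$. Every criterion in theorem 2(a) or (b) therefore weakly prefers $\eta$ in a *single* play. In this sense, finite memory forces these criteria to reason about the long run.

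## 4 A TEST FOR FINITE MEMORY

A *lottery* of finitely many MDPs has a new start state that moves, at random and at no cost, to one of their start states. All their costs are divided by $\gamma$, so its return laws are the corresponding mixtures. A finite-memory policy induces a finite-memory policy on each branch, with a random initial memory state.

Call a nondecreasing function $u$ on an open interval *$K$-regular* if, for each $2\le k\le K$, the distributional derivative $u^{(k)}$ is a nonnegative measure or a nonpositive measure. Call it *strictly* $K$-regular if, in addition, each of these measures is zero or has full support.

Strict regularity is a local property. Indeed, the points near which $u^{(k)}$ is zero, positive with full support, or negative with full support form three disjoint open sets, and an interval is connected.

**Theorem 4** *Let $a<a'<b'<b$ and $K\ge2$. There is an MDP $\mathcal T$, whose return laws are purely atomic and lie in $[a,b]$, with the following property. If $u:[a,b]\to\mathbb R$ is nondecreasing and some finite-memory policy minimizes $\mathrm E\,u(R)$ in $\mathcal T$, then $u$ is strictly $K$-regular on $(a',b')$.*

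One MDP serves for all $u$ and all memory sizes. This is essential in section 5, where $u$ is obtained only after the policy has been chosen.

### 4.1 THE COSTS

Choose an integer $d$ with $\beta:=\gamma^d\le1/3$. Put $s=2K+3$ and take a finite set $\Sigma$ with $|\Sigma|\ge2\beta^{-s}$. For $c\in\mathbb R^\Sigma$ and a word $w=w_0w_1\cdots$ over $\Sigma$, put $y(w)=\sum_j\beta^jc_{w_j}$. A set is *$\delta$-dense in $I$* if every point of $I$ is within $\delta$ of it.

**Lemma 1** *There is $c\in[-1,1]^\Sigma$ with the following property. For every $n\ge1$ and every $W\subseteq\Sigma^n$ with $|W|\ge\beta^{-sn}$, there is a nonempty open interval $I$ in which $y(W^\ell)$ is $\beta^{(K+1)n\ell}$-dense for infinitely many $\ell$.*

*Proof.* Let $c$ be a standard Gaussian vector. There are countably many sets $W$, and the cube has positive probability. It therefore suffices to prove the assertion almost surely for a fixed $W$.

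Let $\phi_\ell$ be the characteristic function of $y(w)$, where $w$ consists of $\ell\le\infty$ independent uniform blocks from $W$. Write $y(w)=\langle c,v(w)\rangle$. For independent $w,w'$,
$$\mathrm E_c|\phi_\ell(\theta)|^2=\mathrm E_{w,w'}\exp\big(-\theta^2\|v(w)-v(w')\|^2/2\big).$$
If the words first differ at position $i$, then
$$\|v(w)-v(w')\|\ge\beta^i-\frac{\beta^{i+1}}{1-\beta}\ge\frac{\beta^i}2.$$
They agree in their first $j$ blocks with probability at most $\beta^{snj}$. Using $e^{-z}\le2/z^2$ and $s>4$, we get
$$\mathrm E_c|\phi_\ell(\theta)|^2\le\sum_{j\ge0}\beta^{snj}e^{-\theta^2\beta^{2n(j+1)}/8}+\beta^{sn\ell}\le C^2\theta^{-4}+\beta^{sn\ell},$$
where $C$ does not depend on $\ell$. The last term is absent for $\ell=\infty$.

Put $\delta_\ell=\beta^{(K+1)n\ell}$. Convolve the law of $y(w)$ with the triangular density on $[-\delta_\ell,\delta_\ell]$, and call the resulting density $f_\ell$. Its Fourier transform is $\phi_\ell(\theta)\psi(\delta_\ell\theta)$, where $\psi$ is continuous, $0\le\psi\le\psi(0)=1$, and $\int\psi=2\pi$. Consider
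$$\mathrm E_c\int|\phi_\ell(\theta)\psi(\delta_\ell\theta)-\phi_\infty(\theta)|\,d\theta .$$
For fixed $T$, the part with $|\theta|\le T$ tends to zero by bounded convergence. The remaining part is at most
$$4C/T+2\pi\beta^{sn\ell/2}/\delta_\ell=4C/T+2\pi\beta^{n\ell/2}.$$
So the expectation tends to zero, and along a subsequence the integral tends to zero almost surely.

By Fourier inversion, $f_\ell$ then converges uniformly to a continuous probability density $f$. Let $I$ be an open interval on which $f$ is bounded away from zero. Eventually $f_\ell>0$ on $I$, which gives the required density. ∎

Fix such a $c$ and an integer $L\ge\max\{4,1/\beta\}$. From now on a *letter* is a pair $(z,\sigma)$ with $z\in\{-L-1,\dots,L+1\}$ and $\sigma\in\Sigma$. Its cost is $z+c_\sigma$. For a word of such letters put
$$x(w)=\sum_j\beta^j(z_j+c_{\sigma_j}),\qquad\text{so that } |x(w)|\le3L .$$
Rounding to the nearest integer leaves a remainder of at most $1/2\le\beta L$. By induction on $t$,
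$$\text{for } |y|\le L \text{ and } t\ge0,\text{ some word } w \text{ of length } t \text{ has } |y-x(w)|\le L\beta^t. \tag{1}$$
The same holds for the sums $\sum_j\beta^jz_j$ alone.

### 4.2 WHAT AN AUTOMATON CANNOT DISTINGUISH

Consider a deterministic finite automaton that reads letters. Call a nonempty open interval $J$ *good for the state $q$* if, for infinitely many $t$, there is a set $Z_t$ of words of length $t$ such that

- all words of $Z_t$ lead from $q$ to the same state, and
- $x(Z_t)$ is $\delta_t$-dense in $J$, where $\delta_t=o(\beta^{Kt})$.

If $w$ leads from $q$ to $q'$ and $J$ is good for $q'$, then $x(w)+\beta^{|w|}J$ is good for $q$. We call this the *prefix rule*.

**Lemma 2** *For every automaton and every state $q_0$, each $x\in[-1,1]$ lies in an interval that is good for $q_0$.*

*Proof.* Let the automaton have $N$ states.

*Step 1: every state has a good interval.* Choose $n\ge1$ with $2^n\ge N$, and use only letters with $z=0$. From each state $p$, at least $|\Sigma|^n/N\ge\beta^{-sn}$ words of length $n$ lead to a common state $F(p)$. Iterating $F$ from any state $q$ reaches a state $p$ with $F^k(p)=p$ for some $k\ge1$. Concatenation gives at least $\beta^{-snk}$ words of length $nk$ that lead from $p$ to itself.

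Lemma 1 gives a good interval for $p$, and the prefix rule gives a good interval $I_q$ for $q$. These finitely many intervals lie in $[-3L,3L]$, and their lengths are at least some $\vartheta\in(0,1]$.

*Step 2: for infinitely many $t$, the points $x(w)$ with $|w|=t$ are $\beta^{(K+1)t}$-dense in $[-2,2]$.* Apply lemma 1 to $W=\Sigma$. The midpoint $y_0$ of the resulting interval $I$ satisfies $|y_0|\le3/2$. For $|y|\le2$, choose $z_0,\dots,z_{t-1}$ with $|y-y_0-\sum_j\beta^jz_j|\le L\beta^t$. For large $t$ this puts $y-\sum_j\beta^jz_j$ in $I$, and lemma 1 supplies the $\sigma_j$.

*Step 3: a good interval can be moved onto $x$.* Put $D=8L/(\beta\vartheta)$ and $J_0=[x,x+\beta^t]$. By step 2, we can choose $t$ so that every closed subinterval of $J_0$ of length $\beta^tD^{-N}$ contains some $x(w)$ with $|w|=t$. Colour each word of length $t$ by the state to which it leads from $q_0$.

There are an interval $J\subseteq J_0$ of positive length and a colour $p$ such that every closed subinterval of $J$ of length $|J|/D$ contains a point of colour $p$. Otherwise we could exclude the $N$ colours one after another, shrinking the interval by the factor $D$ each time, contrary to the choice of $t$.

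Let $y_1$ be the midpoint of $J$, and let $k$ be the least integer with $8L\beta^{t+k}\le|J|$. Then $k\ge1$ and $8L\beta^{t+k}>\beta|J|$. By (1), some word $v$ of length $k$ satisfies
$$|x-y_1-\beta^tx(v)|\le L\beta^{t+k}.$$
Let $v$ lead from $p$ to $p'$. The interval
$$J'=x-\beta^tx(v)-\beta^{t+k}I_{p'}$$
lies within $4L\beta^{t+k}\le|J|/2$ of $y_1$, and hence inside $J$. Its length is at least $\vartheta\beta^{t+k}>|J|/D$. It therefore contains $x(w)$ for a word $w$ of colour $p$. This says that $x\in x(wv)+\beta^{t+k}I_{p'}$, which is good for $q_0$ by the prefix rule. ∎

### 4.3 READING THE SIGN OF A DERIVATIVE

Let $\Delta f(y)=f(y+1)-f(y)$. For $k\ge2$ put
$$\tau_k[f]=-\Delta^kf(0)+3\Delta^kf(1)-\Delta^kf(2).$$
This functional vanishes on constants. It is therefore a positive multiple of $\mathrm E_{\mu_k}f-\mathrm E_{\nu_k}f$ for two laws $\mu_k,\nu_k$ on $\{0,\dots,k+2\}$.

Let $B_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$. For smooth $f$,
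$$\tau_k[f]=\int P_k(y)f^{(k)}(y)\,dy,\qquad P_k(y)=-B_k(y)+3B_k(y-1)-B_k(y-2). \tag{2}$$
The kernel $P_k$ is continuous, is supported in $[0,k+2]$, and has integral $1$. It is negative on $(0,1)$ and on $(k+1,k+2)$.

**Lemma 3** *Let $u$ be bounded and nondecreasing on $\mathbb R$, and let $J$ be an open interval. Suppose that, along a sequence $h\downarrow0$, there are sets $X_h$ that are $o(h^K)$-dense in $J$. Suppose also that for each such $h$ and each $2\le k\le K$, the function*
$$g_{k,h}(x)=\tau_k[\,y\mapsto u(x+hy)\,]$$
*is nonnegative throughout $X_h$ or nonpositive throughout $X_h$. Then $u$ is strictly $K$-regular on $J$.*

*Proof.* Fix $k$, and pass to a subsequence on which the sign is constant. We treat the case $g=g_{k,h}\ge0$ on $X_h$. The other case is the same with signs reversed.

Let $\delta=o(h^K)$ be the density parameter. The function $F(x)=\int u(x+hy)\,|\tau_k|(dy)$ is nondecreasing and is bounded independently of $h$. Each $x\in J$ is within $\delta$ of $X_h$, so $g(x)\ge-[F(x+\delta)-F(x-\delta)]$. The bracket has integral $O(\delta)$ over $\mathbb R$. Hence $\int\varphi g\ge-o(h^k)$ for every smooth $\varphi\ge0$ with compact support in $J$.

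On the other hand, (2) gives
$$\int\varphi g=\int u(x)\,\tau_k[\,y\mapsto\varphi(x-hy)\,]\,dx=h^k\Big((-1)^k\!\int u\varphi^{(k)}+o(1)\Big).$$
Thus $u^{(k)}$ is a nonnegative distribution on $J$, that is, a nonnegative measure $m$.

The case $k=2$ shows that $u$ agrees almost everywhere on $J$ with a convex or concave function. Being monotone, $u$ is then continuous on $J$. So (2) extends by mollification to
$$g(x)=h^{k-1}\int P_k\big((z-x)/h\big)\,m(dz)\quad\text{whenever }[x,x+(k+2)h]\subset J. \tag{3}$$

Suppose that $m$ is nonzero and lacks full support. Then some $x_0\in J\cap\operatorname{supp}m$ is an endpoint of an open interval of $m$-measure zero. If that interval lies to the left of $x_0$, then for small $h$ the integral (3) is negative whenever $(x_0-x)/h\in(k+1,k+2)$. If it lies to the right, the integral is negative whenever $(x_0-x)/h\in(0,1)$. In both cases $g<0$ on a subinterval of $J$ of length $h$. For small $h$ this subinterval meets $X_h$, a contradiction. ∎

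### 4.4 PROOF OF THEOREM 4

We first build an MDP $\mathcal T_0$ whose start state is called the *hub*. At the hub, one of two things happens, each with probability $1/2$.

- A uniformly random letter is drawn and its cost is paid. The process is back at the hub $d$ stages later, with no further cost.
- The process moves at no cost to a *test state* $k$, uniform in $\{2,\dots,K\}$. There the agent chooses $\mu_k$ or $\nu_k$, pays $Y/\gamma$ with $Y$ drawn from the chosen law, and enters a cost-free absorbing state.

If the letters before the test spell a word $w$ of length $t$, the return is $x(w)+\beta^tY$. Absorption occurs almost surely. All return laws are thus purely atomic and lie in $[-H,H]$, where $H=3L+K+2$.

Suppose a finite-memory policy minimizes $\mathrm E\,u(R)$, where $u$ is bounded and nondecreasing. Make the following selections.

- Select an initial memory state of positive probability.
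- For each memory state at the hub and each letter, select a memory state that has positive probability at the next visit to the hub.
- For each memory state at the hub and each $k$, select an action that has positive probability if test $k$ comes next.

The first two selections define a deterministic automaton. After any word $w$ followed by test $k$, the policy takes the selected action with positive probability. That action must be optimal given this history, since otherwise changing it would lower $\mathrm E\,u(R)$.

The expected disutilities of the two actions differ by a positive multiple of $g_{k,\beta^t}(x(w))$. This number therefore has a constant weak sign over all words of length $t$ that lead to the same automaton state. By lemmas 2 and 3, $u$ is strictly $K$-regular near each point of $[-1,1]$.

Now choose $\kappa>0$ with $\kappa H\le\min\{a'-a,\,b-b'\}$. Choose finitely many points $x_j\in[a',b']$ such that the intervals $(x_j-\kappa,x_j+\kappa)$ cover $[a',b']$. Let $\mathcal T$ be a lottery of copies of $\mathcal T_0$, where an initial cost and a rescaling of the other costs make the return of copy $j$ equal to $x_j+\kappa R$.

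An optimal policy is optimal in every copy. Extend $u$ by constants outside $[a,b]$ and apply the preceding argument to each function $u(x_j+\kappa\,\cdot)$. Since strict regularity is local, the theorem follows. ∎

## 5 FROM DISUTILITIES TO GENERAL CRITERIA

### 5.1 A COMPARISON PRINCIPLE

A *background* for $[a,b]$ is a law with support exactly $[a,b]$ that is the return law of an MDP without choices. To obtain one, draw each cost independently and uniformly from a grid that runs from $(1-\gamma)a$ to $(1-\gamma)b$ with spacing at most $\gamma(b-a)$. The images of $[a,b]$ under the maps $x\mapsto r+\gamma x$ then have union $[a,b]$, so this interval is the support. By a lottery with $\delta_a$, a background can put any mass below $1$ at $a$.

**Lemma 4** *Let $a<a'<b'<b$, and let $\eta,\xi$ be finitely supported in $(a',b')$. Suppose that the criterion $\rho$ satisfies one of the following.*

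*(A) It admits finite memory, and for some $K\ge2$ we have $\mathrm E_\eta u\le\mathrm E_\xi u$ for all $K$-regular $u$ on $(a',b')$.*

*(B) It is risk-averse and admits finite memory, and for some $K\ge2$ the same inequality holds for all convex $K$-regular $u$ on $(a',b')$.*

*(C) It admits stationary policies, and $\eta$ has a smaller mean than $\xi$.*

*Then, for every background $\omega$ for $[a,b]$ and every $\varepsilon\in(0,1)$,*
$$\rho\big(\varepsilon\omega+(1-\varepsilon)\eta\big)\le\rho\big(\varepsilon\omega+(1-\varepsilon)\xi\big).$$

*Proof.* For laws $\zeta$ on $[a,b]$, put $\Phi(\zeta)=\rho(\varepsilon\omega+(1-\varepsilon)\zeta)$. All these mixtures have support $[a,b]$, so their quantile functions are continuous and run from $a$ to $b$. Weak convergence gives pointwise convergence of these monotone functions, and hence uniform convergence. Thus $\Phi$ is monotone and weakly continuous. By compactness it is uniformly continuous.

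Suppose that $\Phi(\xi)<v<\Phi(\eta)$. We first treat (A) and (B).

*Step 1: a choice between $\eta$ and $\xi$.* For $\kappa\in(0,1)$ put
$$\eta'=(1-\kappa)\eta+\kappa\delta_a,\qquad \xi'=(1-\kappa)\xi+\kappa\delta_b.$$
Let $\mathcal D$ be a lottery with two branches. With probability $1-\kappa$, it enters a *menu state* whose two actions give the return laws $\eta'$ and $\xi'$. With probability $\kappa$, it enters the MDP $\mathcal T$ of theorem 4.

Take $\kappa$ so small that choosing $\xi'$ surely gives $\Phi<v$ and choosing $\eta'$ surely gives $\Phi>v$, whatever is done on the other branch. The set $\mathcal C$ of return laws of $\mathcal D$ is convex and consists of purely atomic laws.

*Step 2: removing all slack.* Put $\zeta_p=(1-p)\zeta+p\delta_b$ and $V(p)=\inf_{\zeta\in\mathcal C}\Phi(\zeta_p)$. The function $V$ is continuous, and $V(0)<v<V(1)$. Let $p<1$ be the largest number with $V(p)\le v$.

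The number $V(p)$ is the optimal value of $\rho$ in a lottery of $\omega$, $\delta_b$ and $\mathcal D$. Hence some finite-memory policy $\pi$ on $\mathcal D$ has a return law $\zeta^*$ with $\Phi(\zeta^*_p)\le v$. In particular $\Phi(\zeta^*)\le v$, so $\pi$ chooses $\xi'$ with positive probability.

*Step 3: a disutility for which $\pi$ is optimal.* For $y\in[a,b]$, define a function $k_y$ on $[a,b)$ by
$$k_y(x)=\mathbf 1[y>x]\ \text{ in case (A)},\qquad k_y(x)=\frac{(y-x)^+}{b-x}\ \text{ in case (B)}.$$
In both cases $0=k_a\le k_y\le k_b=1$. Put $S_\zeta=\int k_y\,\zeta(dy)$. Then $S_\zeta\le S_{\zeta'}$ implies $\Phi(\zeta)\le\Phi(\zeta')$, by monotonicity in case (A) and by risk aversion in case (B).

No $\zeta\in\mathcal C$ satisfies $\sup(S_\zeta-S_{\zeta^*})<0$. Otherwise $S_{\zeta_{p'}}\le S_{\zeta^*_p}$ for some $p'>p$, which gives $V(p')\le v$.

In the Banach space of bounded functions on $[a,b)$, the convex set $\{S_\zeta-S_{\zeta^*}:\zeta\in\mathcal C\}$ therefore misses the open convex cone $\{f:\sup f<0\}$. By the Hahn–Banach theorem, some nonzero bounded linear functional $\ell$ is nonnegative on the set and nonpositive on the cone. It is a positive functional, and we normalize it by $\ell(1)=1$.

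Put $u(y)=\ell(k_y)$. Then $u$ is nondecreasing, $u(a)=0$ and $u(b)=1$. In case (B) it is also convex. For purely atomic $\zeta$, the function $S_\zeta$ is a uniformly convergent series, so $\ell(S_\zeta)=\mathrm E_\zeta u$. Thus $\pi$ minimizes $\mathrm E\,u(R)$ in $\mathcal D$, and hence on each branch.

*Step 4: the contradiction.* By theorem 4, $u$ is $K$-regular on $(a',b')$. Therefore
$$\mathrm E_{\xi'}u-\mathrm E_{\eta'}u=(1-\kappa)(\mathrm E_\xi u-\mathrm E_\eta u)+\kappa>0. \tag{4}$$
So $\pi$ cannot choose $\xi'$ with positive probability, contrary to step 2.

*Case (C).* Take $K=3$, and give half of the probability of $\mathcal T$ to a third branch. This branch pays a cost $x_0\in(a',b')$, waits a fixed delay plus a geometric time, and then enters the same menu state. Its returns have the form $x_0+\gamma^tY$, with $Y$ drawn from $\eta'$ or $\xi'$, and all large $t$ occur. Choose the delay so that these returns lie in $(a',b')$.

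Steps 1 to 3 apply as in case (A), now with a stationary $\pi$. This policy chooses $\xi'$ with the same positive probability whenever it reaches the menu. By theorem 4, $u$ is strictly $3$-regular, and hence continuously differentiable, on $(a',b')$.

If $u'(x_0)>0$, then $\eta'$ is strictly better on the third branch for large $t$, because it has the smaller mean. If $u'(x_0)=0$, the nonnegative monotone function $u'$ vanishes on one side of $x_0$. Strict regularity then makes $u$ constant on $(a',b')$, so (4) holds. Both cases contradict the optimality of $\pi$. ∎

### 5.2 HOW THE EXPONENTIALS ARISE

We use Bernstein's theorem (Bernstein, 1929; Widder, 1941): if a smooth function on $(-\infty,b)$, with $b\le\infty$, is nonnegative together with all its derivatives, then it equals $\int_{[0,\infty)}e^{\lambda x}\,m(d\lambda)$ for a nonnegative measure $m$.

**Lemma 5** *Let $f$ be smooth, nonnegative and nondecreasing on $(-\infty,b)$, and let each derivative of $f$ have a constant weak sign. Then $f$ has the representation above.*

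*Proof.* The derivative $f'$ is nonnegative and monotone. If it were not nondecreasing, it would be bounded away from zero near $-\infty$, and $f$ would take negative values. So $f'$ satisfies the same hypotheses as $f$. By induction all derivatives are nonnegative. ∎

We also need a compactness fact. Let $u_n$ be nondecreasing on $[-n,b_0]$ and $n$-regular on its interior, and let the sequence be bounded at each point. By Helly's selection theorem and a diagonal argument, a subsequence converges pointwise on $(-\infty,b_0]$, with the sign of each derivative eventually fixed. Signs of distributions pass to the limit. The limit is therefore $K$-regular on $(-\infty,b_0)$ for every $K$, and hence smooth there.

**Lemma 6** *Let $\eta,\xi$ be finitely supported, with $e_\lambda(\eta)<e_\lambda(\xi)$ for all $\lambda\ge0$ and $\max\eta<\max\xi=:b_0$. For all large $n$, every convex $u$ that is $n$-regular on an open interval containing $[-n,b_0]$ satisfies $\mathrm E_\eta u\le\mathrm E_\xi u$.*

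*Proof.* Suppose there are counterexamples $u_n$ for infinitely many $n$. Let $a_0$ be the least point of the two supports. No $u_n$ is constant on $[a_0,b_0]$, so we may normalize $u_n(a_0)=0$ and $u_n(b_0)=1$. Convexity gives $u_n(x)\ge(x-a_0)/(b_0-a_0)$ for $x\le a_0$.

A subsequence thus has a convex limit $u$ with $\mathrm E_\eta u\ge\mathrm E_\xi u$. Lemma 5, applied to $u'$, gives on $[a_0,b_0]$
$$u(x)=\int_{[0,\infty)}\frac{e^{\lambda x}-e^{\lambda a_0}}{\lambda}\,m(d\lambda)+j\,\mathbf 1[x=b_0],\qquad j\ge0,$$
where the integrand is $x-a_0$ at $\lambda=0$. Since $u(b_0)=1$, either $m\ne0$ or $j>0$. Each integrand, and also the indicator, has a strictly smaller expectation under $\eta$ than under $\xi$. This is a contradiction. ∎

### 5.3 THE NECESSARY CONDITIONS

The following choice is used twice. Let $\xi$ be finitely supported in $(-n,b_0]$ with $b_0=\max\xi$, and let $\delta>0$. Take
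$$a=-n-2,\qquad a'=-n-1,\qquad b'=b_0+\delta/2,\qquad b=b_0+\delta,$$
and a background $\omega$ with $\omega(\{a\})\ge1-\xi(\{b_0\})$. Then $\omega\preceq\xi+\delta$, so
$$\rho\big(\varepsilon\omega+(1-\varepsilon)\xi\big)\le\rho(\xi+\delta). \tag{5}$$

**Proof of the lower bound in theorem 1(a).** Suppose $\rho(\xi)<r<\mathrm{EVaR}_\alpha(\xi)$. By rounding to a fine grid, we may assume that $\xi$ is finitely supported. Choose $\delta>0$ with $\rho(\xi+\delta)<r$, and note that $r<b_0=\max\xi$.

The function $\lambda\mapsto\mathrm E_\xi e^{\lambda(X-r)}$ is continuous on $[0,\infty)$, exceeds $\alpha$, equals $1$ at zero, and tends to infinity. Its minimum $\alpha''$ thus lies in $(\alpha,1]$. Fix $\alpha'\in(\alpha,\alpha'')$ and put
$$\eta_n=\alpha'\delta_r+(1-\alpha')\delta_{-n}.$$

We claim that for large $n$, every $u$ that is $n$-regular on an open interval containing $[-n,b_0]$ satisfies $\mathrm E_{\eta_n}u\le\mathrm E_\xi u$. Otherwise take counterexamples $u_n$ with $u_n(-n)=0$. They satisfy $0\le\mathrm E_\xi u_n<\alpha'u_n(r)$, so we may normalize $u_n(r)=1$. Then $0\le u_n\le1/\xi(\{b_0\})$ on $[-n,b_0]$.

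A subsequence has a limit $u$ with $u(r)=1$ and $\mathrm E_\xi u\le\alpha'$. By lemma 5, $u(x)=\int e^{\lambda x}\,m(d\lambda)$ for $x<b_0$, and by monotonicity $u(b_0)$ is at least this integral at $b_0$. Hence
$$\mathrm E_\xi u\ge\int\mathrm E_\xi e^{\lambda X}\,m(d\lambda)\ge\alpha''\int e^{\lambda r}\,m(d\lambda)=\alpha''>\alpha'.$$
This contradiction proves the claim.

Now choose $\varepsilon$ with $(1-\varepsilon)\alpha'>\alpha$. Lemma 4(A) and (5) give
$$r\le\hat m_\alpha\big(\varepsilon\omega+(1-\varepsilon)\eta_n\big)\le\rho\big(\varepsilon\omega+(1-\varepsilon)\eta_n\big)\le\rho(\xi+\delta)<r, \tag{6}$$
which is impossible. ∎

**Proof of the lower bound in theorem 1(b).** If it fails, there are a finitely supported $\xi$ and $\delta>0$ with $\rho(\xi+\delta)<r<\max\xi$ for some $r$. Take any $\alpha'\in(\alpha,1)$. For large $n$, the law $\eta_n$ has a smaller mean than $\xi$. Lemma 4(C) and (5) again give (6). ∎

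**Proof of theorem 2(a) and (b).** Suppose $e_\lambda(\eta)\le e_\lambda(\xi)$ on the relevant set of $\lambda$. Round $\xi$ up to a fine grid. Round $\eta$ down to that grid and lower it by one further step. By continuity of $\rho$, it suffices to compare these finitely supported laws. Their entropic values differ by at least one grid step, and so do the corresponding ends of their supports.

For (a), lemma 6 verifies hypothesis (B) of lemma 4. The law $\omega$ is stochastically larger than $\eta-(b-a)$. By Jensen's inequality, every nondecreasing convex function therefore has expectation under $\varepsilon\omega+(1-\varepsilon)\eta$ at least as large as under $\eta-\varepsilon(b-a)$. Risk aversion, lemma 4 and (5) give
$$\rho\big(\eta-\varepsilon(b-a)\big)\le\rho\big(\varepsilon\omega+(1-\varepsilon)\eta\big)\le\rho(\xi+\delta).$$
Let $\varepsilon\to0$, and then $\delta\to0$.

For (b), note that every $2$-regular function is convex or concave. Lemma 6 covers the convex ones. Applied to the laws of $-X$ under $\xi$ and under $\eta$, in that order, it covers the concave ones through the map $u(x)\mapsto-u(-x)$. Thus hypothesis (A) holds on $(-n-1,n+1)$ with $K=n$, for large $n$. Apply lemma 4, and let $\varepsilon\to0$ using weak continuity. ∎

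**Proof of (i) ⇒ (iii) in theorem 3.** By theorem 4, $u$ is strictly $K$-regular on $\mathbb R$ for every $K$. It is therefore smooth, and convex or concave. In the convex case apply lemma 5 to $u'(x)$. In the concave case apply it to $u'(-x)$. ∎

## 6 DYNAMIC PROGRAMMING FOR THE REMAINING CRITERIA

### 6.1 A COMMON STATIONARY TAIL

For a deterministic stationary policy $\pi$, let $M^\pi_i(\lambda)$ be $\mathrm E\,e^{\lambda R}$ from state $i$. With $(j,r)$ denoting the outcome of action $a$ in state $i$, put
$$G_{i,a}(\lambda)=\mathrm E\big[e^{\lambda r}M^\pi_j(\gamma\lambda)\big]-M^\pi_i(\lambda).$$
The next lemma is essentially due to Jaquette (1973, 1976).

**Lemma 7** *There are such a policy $\pi$ and a number $\lambda_0>0$ for which all $G_{i,a}$ are nonnegative on $[0,\lambda_0]$.*

*Proof.* Finitely many real analytic functions are totally ordered on some right neighbourhood of zero. Choose $\pi$ to minimize $\sum_iM^\pi_i$ there. Suppose that some $G_{i,a}$ is negative on an interval $(0,\lambda_1]$. Let $\pi'$ use $a$ in state $i$ and agree with $\pi$ elsewhere. The differences $D_q=M^{\pi'}_q-M^\pi_q$ satisfy
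$$D_q(\lambda)=\mathbf 1[q=i]\,G_{i,a}(\lambda)+\mathrm E\big[e^{\lambda r}D_j(\gamma\lambda)\big],$$
where $(j,r)$ is the outcome of $\pi'(q)$. Iterate this identity and use $D_j(\gamma^t\lambda)\to0$. We obtain $D_q\le\mathbf 1[q=i]\,G_{i,a}$ on $(0,\lambda_1]$, contrary to the choice of $\pi$. ∎

**Lemma 8** *Let $u'(x)=\int_{[0,\infty)}e^{\lambda x}\,m(d\lambda)$ be finite on $\mathbb R$. There is a time $T$ such that switching any policy to $\pi$ at time $T$ does not increase $\mathrm E\,u(R)$. For each finite $\bar\lambda$, one $T$ serves for all $m$ carried by $[0,\bar\lambda]$.*

*Proof.* Let $U_t(i,x)=\mathrm E\,u(x+\gamma^tR)$, where $R$ is the return of $\pi$ from $i$. Then
$$\mathrm E\,U_{t+1}(j,x+\gamma^tr)-U_t(i,x)=\int e^{\lambda x}\,\frac{G_{i,a}(\gamma^t\lambda)}{\lambda}\,m(d\lambda), \tag{7}$$
with the integrand defined by continuity at zero.

It suffices to show that (7) is nonnegative for all $t\ge T$ and all $x$ in the bounded range of accumulated discounted costs. Indeed, $U_t$ evaluated along any policy is then a bounded submartingale from time $T$ on, and it converges to $u$ of that policy's return.

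If $m$ is carried by $[0,\bar\lambda]$, choose $T$ with $\gamma^T\bar\lambda\le\lambda_0$.

If $m$ has unbounded support, all derivatives of $u$ are strictly positive. Each $G_{i,a}$ is the Laplace transform of a compactly supported signed measure of mass zero. Unless it vanishes identically, lemma 7 and Taylor's formula give $k\ge1$, $\kappa>0$ and $C>0$ with
$$G_{i,a}(\lambda)\ge\kappa\lambda^k-C\lambda^{k+1}e^{C\lambda}\qquad(\lambda\ge0).$$
So (7) is at least $\gamma^{tk}\big[\kappa u^{(k)}(x)-C\gamma^tu^{(k+1)}(x+C)\big]$. This is positive for large $t$, uniformly for bounded $x$. ∎

### 6.2 THE SUFFICIENT CONDITIONS

**End of the proof of theorem 3.** Assume (iii) with $m$ on $[0,\infty)$. Lemma 8 leaves a problem with $T$ stages, which backward induction solves by a deterministic policy. If $m$ lies on $(-\infty,0]$, negate the costs and maximize the expectation of $-u(-x)$. Lemmas 7 and 8 hold for maximization, with the inequalities reversed and the same proofs. This gives (ii), and (ii) implies (i). ∎

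**Proof of theorem 2(c).** Apply lemma 8 to the point masses $m=\delta_\lambda$ with $0\le\lambda\le\bar\lambda$. Switching to $\pi$ at a common time $T$ increases none of these entropic values, and hence does not increase $\rho$.

The policies that switch at time $T$ form a compact finite product of simplices. On this set the entropic values vary continuously, uniformly for $\lambda\in[0,\bar\lambda]$. If these values differ by at most $\kappa$ for two laws $\eta,\xi$, then $\rho(\xi-\kappa)\le\rho(\eta)\le\rho(\xi+\kappa)$. So $\rho$ is continuous on the set and attains its minimum. ∎

**Proof of theorem 2(d).** Necessity follows from (a), because $[0,\infty)$-monotonicity passes to pointwise limits.

Conversely, the profiles $\lambda\mapsto e_\lambda(\xi)$ lie in the separable space $C[0,\infty]$. Choose laws $\eta_1,\eta_2,\dots$ whose profiles are dense among them. Translation equivariance and $[0,\infty)$-monotonicity give
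$$\rho(\xi)=\inf_j\Big[\rho(\eta_j)+\sup_{\lambda\ge0}\big(e_\lambda(\xi)-e_\lambda(\eta_j)\big)\Big].$$
Define $\rho_n$ by restricting this formula to $j\le n$ and $\lambda\le n$. It is a risk-averse, $[0,n]$-monotone criterion, so (c) applies to it. The restriction on $\lambda$ lowers each supremum by at most $\max\xi-e_n(\xi)$, which tends to zero. Thus $\rho_n(\xi)\to\rho(\xi)$. ∎

**End of the proof of theorem 1(a).** Let $v(\lambda)$ be the optimal value of $e_\lambda$. It is continuous for $\lambda>0$, because returns are uniformly bounded. By theorem 3, it is attained by an ultimately stationary policy.

Let $V^*$ be the minimax value function and $i_0$ the start state. By theorems 2 and 3 of (Heger, 1994), a stationary policy attains $V^*$, and
$$V^*(i)=\min_a\max_{(j,r)}\,[r+\gamma V^*(j)],$$
where the maximum is over outcomes of positive probability.

Let $p$ be the least positive outcome probability. Under any policy, with probability at least $p^T$, each of the first $T$ outcomes satisfies $r+\gamma V^*(j)\ge V^*(i)$. On that event $R\ge V^*(i_0)-C\gamma^T$, with $C$ depending only on the MDP. Hence
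$$V^*(i_0)-C\gamma^T+\frac{T\ln p}{\lambda}\le v(\lambda)\le V^*(i_0),$$
so $v(\lambda)\to V^*(i_0)$ as $\lambda\to\infty$.

The optimal value of $\mathrm{EVaR}_\alpha$ is $\inf_{\lambda>0}[v(\lambda)+\ln(1/\alpha)/\lambda]$. The bracket tends to infinity as $\lambda\to0$. If the infimum is attained at a finite $\lambda$, an ultimately stationary optimal policy for $e_\lambda$ is optimal for $\mathrm{EVaR}_\alpha$. Otherwise the infimum is $V^*(i_0)$, and the stationary minimax policy is optimal. ∎

## 7 RELATED WORK

The sufficiency results are close to earlier work. Jaquette (1976) proved that exponential utility has ultimately stationary optimal policies; see also Chung & Sobel (1987). Hau, Petrik & Ghavamzadeh (2023) reduced the optimization of $\mathrm{EVaR}_\alpha$ to that of entropic values and obtained optimal Markov policies. Section 6 adapts these ideas. The main contribution here is the converse direction, in sections 4 and 5.

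Earlier characterizations prescribe a recursion or an algorithm. Kupper & Schachermayer (2009) obtain entropic risk measures from law invariance and time consistency. Marthe, Garivier & Vernade (2023) show, in the undiscounted finite-horizon setting, that the only Wasserstein-continuous criteria optimized by greedy distributional dynamic programming are equivalent to entropic values. For uncertainty about the transition model, Benyamine et al. (2026) show that their dynamic programming equations leave only the mean and the two extremes among monotone law-invariant risk measures.

Our hypothesis is only that an optimal finite controller exists, however it is found. It leaves a larger class, which includes mixtures of exponentials and $\mathrm{EVaR}_\alpha$. General utilities and the conditional value-at-risk are usually treated by adding the accumulated cost to the state (Bäuerle & Ott, 2011; Bäuerle & Rieder, 2014). Theorem 3 identifies the utilities for which that real variable can always be replaced by a finite memory.

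Theorem 1 parallels the classical fact that the conditional value-at-risk is the smallest law-invariant convex risk measure above the value-at-risk (Föllmer & Schied, 2016). Mixtures of exponential utilities appear in economics as mixed risk aversion (Caballé & Pomansky, 1996). The order given by all entropic values, and its relation to independent sums, are studied by Aubrun & Nechita (2009) and Mu, Pomatto, Strack & Tamuz (2024).

Three proof techniques are borrowed. Lemma 1 is a finite-scale form of the Fourier method for projection theorems (Kaufman, 1968; Mattila, 2015). The colouring step in lemma 2 is a form of Brown's (1971) lemma. The use of separation to find a utility supporting an efficient choice is familiar from portfolio theory (Dybvig & Ross, 1982).

## 8 CONCLUSIONS AND FUTURE WORK

For criteria that bound the return with confidence $1-\alpha$, the tightest one that can always be optimized exactly depends on the agent's memory. With stationary policies it is the worst case. With finite memory it is the Chernoff bound. Since the proofs concern only the existence of policies, these limits apply to every learning algorithm that must output an exactly optimal finite controller.

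The results have three limitations. They concern exact optimality, and do not bound the memory needed for a given approximation error. The costs in theorem 4 are obtained by a probabilistic argument, and we have not shown that rational costs suffice. Finally, theorem 2 leaves a gap between bounded and unbounded ranges of $\lambda$, which part (d) closes only up to pointwise limits.

## References

Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications* 155.

Aubrun, G. & Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45.

Bäuerle, N. & Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research* 74.

Bäuerle, N. & Rieder, U. (2014). More risk-sensitive Markov decision processes. *Mathematics of Operations Research* 39.

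Benyamine, A., Grand-Clément, J., Petrik, M., Jordan, M. I. & Durmus, A. (2026). Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381.

Bernstein, S. (1929). Sur les fonctions absolument monotones. *Acta Mathematica* 52.

Brown, T. C. (1971). An interesting combinatorial method in the theory of locally finite semigroups. *Pacific Journal of Mathematics* 36.

Caballé, J. & Pomansky, A. (1996). Mixed risk aversion. *Journal of Economic Theory* 71.

Chung, K.-J. & Sobel, M. J. (1987). Discounted MDP's: Distribution functions and exponential utility maximization. *SIAM Journal on Control and Optimization* 25.

Dybvig, P. H. & Ross, S. A. (1982). Portfolio efficient sets. *Econometrica* 50.

Föllmer, H. & Schied, A. (2016). *Stochastic Finance*, fourth edition. Berlin: De Gruyter.

Hau, J. L., Petrik, M. & Ghavamzadeh, M. (2023). Entropic risk optimization in discounted MDPs. *Proceedings of AISTATS*.

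Heger, M. (1994). Consideration of risk in reinforcement learning. *Proceedings of the Eleventh International Conference on Machine Learning*.

Jaquette, S. C. (1973). Markov decision processes with a new optimality criterion: Discrete time. *Annals of Statistics* 1.

Jaquette, S. C. (1976). A utility criterion for Markov decision processes. *Management Science* 23.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Kupper, M. & Schachermayer, W. (2009). Representation results for law invariant time consistent functions. *Mathematics and Financial Economics* 2.

Marthe, A., Garivier, A. & Vernade, C. (2023). Beyond average return in Markov decision processes. arXiv:2310.20266.

Mattila, P. (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

Mu, X., Pomatto, L., Strack, P. & Tamuz, O. (2024). Monotone additive statistics. *Econometrica* 92.

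Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.
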